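# When model uncertainty makes the value of knowing the terminal return finite: two sharp integral tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insider who knows the terminal return of a stock has infinite expected logarithmic utility in the Black–Scholes model. An entropic penalty on the drift does not change this. We determine exactly when doubt about the volatility does. The market has one continuous risky asset with zero reference drift. Alternative models are charged a convex function of the instantaneous variance and a quadratic function of the Sharpe ratio. Let $G(x)$ be the least penalty rate at which two volatilities of ratio $x$ are both available. The robust value is finite if and only if $\int_1^\infty x^{-2}\ln^+G(x)\,dx<\infty$. If the drift is known to vanish, the integrand must be multiplied by $\ln x$. Both tests follow from estimates of the value, sharp up to constants, for every trading horizon. The first test also decides whether one portfolio yields infinite wealth in all models, and under drift uncertainty it applies to every unbounded increasing concave utility. We also find the leading term of the logarithmic value when the doubt about volatility is small.

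## 1 Introduction

The portfolio problem of Merton [24] asks for the proportion $\pi$ of wealth to hold in a risky asset so as to attain
$$\max_\pi \mathbb E\,[U(X_T^\pi)].$$
Pikovsky and Karatzas [26] posed it for an insider who knows from the start the value of the driving Brownian motion at a date $T_0\ge T$. For $U=\ln$ this knowledge is worth
$$\frac12\ln\frac{T_0}{T_0-T}.\tag{1.1}$$
So the most basic inside information, the outcome at the end of the trading period, has infinite value. In a complete continuous market the additional utility is a Shannon information [3, 4], which is infinite for every terminal signal with a diffuse law. The resulting arbitrage is studied in [11].

Finite values have been obtained by adding noise to the signal [13, 26], by penalizing the portfolio [19], or by adding jumps to the price [22]. The forward integral [27] allows such problems to be stated without assuming that the price is a semimartingale for the insider [10, 21].

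Model uncertainty is another reason for an investor to hold back. She may doubt the drift [12, 17] or the volatility, the latter through a band [8] or a penalty [7, 18]. Robust pricing and hedging with inside information are treated in [1, 2]. Yu and Cheng [28] combined the forward integral with an entropic penalty on the drift. When the reference drift is zero, their closed formula for a small insider gives the gain
$$\frac12\ln\frac{(2T_0-T)^2}{4T_0(T_0-T)}+\frac{T}{2(2T_0-T)} .$$
This differs from (1.1) by a bounded amount, so it still explodes as $T\uparrow T_0$.

We ask whether model uncertainty alone can remove the explosion, with an exact signal, continuous prices and frictionless trading. Take $T_0=1$. The cumulative return follows $dR_t=\sigma_t(dW_t+\theta_t\,dt)$, and the insider knows $R_1$. She faces the problem
$$\sup_\pi\inf_{\sigma,\theta}\ \mathbb E\Big[\ln X_T^\pi+\int_0^1\Big(h(\sigma_t^2)+\frac\beta2\theta_t^2\Big)dt\Big].\tag{1.2}$$
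Here $h\ge0$ is convex and lower semicontinuous, vanishes at $1$ and tends to infinity at infinity. The case $\beta=\infty$ means $\theta=0$. Put
$$G(x)=\inf_{s>0}\max\{h(s^2),h(x^2s^2)\},\qquad x\ge1.\tag{1.3}$$
We prove the following.

- For $T=1$, the value of (1.2) is finite if and only if
$$\int_1^\infty\frac{\ln^+G(x)}{x^2}\,dx<\infty\quad(0<\beta<\infty),\qquad\int_1^\infty\frac{\ln x\,\ln^+G(x)}{x^2}\,dx<\infty\quad(\beta=\infty).$$
In particular, every penalty of polynomial growth gives a finite value, and no band $0<a\le\sigma\le b<\infty$ does.

- For every $T\le1$ we determine the value up to multiplicative and additive constants that depend only on $\beta$ (Theorem 5.3). The estimates hold for both orders of the supremum and the infimum.

- The first integral diverges exactly when a single portfolio produces infinite wealth in all models of finite penalty. For $\beta<\infty$ it decides finiteness for every unbounded increasing concave utility (Theorem 6.1).

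- Suppose that $h$ vanishes only at $1$ and passes the relevant test. Then for $T=1$ the penalty $h/\psi$ gives the value $(\frac12+o(1))\ln(1/\psi)$ as $\psi\downarrow0$ (Theorem 7.1).

We do not prove that the game has a saddle point.

Our unfavourable models move slowly near a target and fast away from it. This idea comes from the study of controlled martingales and the Barenblatt equation [5, 6, 16, 20, 23]. That a bounded, nondegenerate volatility can make a terminal law singular is due to Fabes and Kenig [14]. These works concern a fixed band. An integral test needs the exact dependence on the width of the band, together with portfolios that attain it without knowing the model. The additional logarithm for $\beta=\infty$ comes from a family of stop-loss bets.

Section 2 collects two bounds on wealth, and Section 3 states the problem. Section 4 constructs the portfolios. Section 5 constructs the models and proves the main theorem. Sections 6 and 7 treat general utilities and weak uncertainty. Section 8 gives examples, and Section 9 concludes.

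## 2 The forward integral and two bounds on wealth

Let $W$ be a Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{0\le t\le1},\mathbb P)$ satisfying the usual conditions. Let $\sigma\ge0$ and $\theta$ be progressively measurable with $\mathbb E\int_0^1(\sigma_t^2+\theta_t^2)dt<\infty$. Put
$$R_t=\int_0^t\sigma_s(dW_s+\theta_s\,ds),\qquad Y=R_1,\qquad t_u=1-e^{-u}\quad(u\ge0).\tag{2.1}$$

**Definition 2.1.** For a càglàd process $\pi$, not necessarily adapted, and $t<1$, set
$$\int_0^t\pi_s\,d^-R_s=\lim_{\delta\downarrow0}\frac1\delta\int_0^t\pi_s\,(R_{(s+\delta)\wedge t}-R_s)\,ds$$
when the limit exists in probability. As in [10, 28], the wealth from unit capital is
$$X_t^\pi=\exp\Big(\int_0^t\pi_s\,d^-R_s-\frac12\int_0^t\pi_s^2\sigma_s^2\,ds\Big).$$
We put $X_1^\pi=\limsup_{n\to\infty}X^\pi_{t_n}$, where $n$ runs over the integers.

A *portfolio rule* is a Borel function $\pi(t,y,\omega)$ on $[0,1)\times\mathbb R\times C[0,1]$ that is càglàd in $t$ and depends on $\omega$ only through $\omega|_{[0,t]}$. It defines the process $\pi_t=\pi(t,Y,R)$.

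Call a process *piecewise adapted* if $\Omega$ has a countable measurable partition such that, on each part, the process coincides with an adapted càglàd process. The partition may depend on the future.

**Lemma 2.2.** *A piecewise adapted process is forward integrable. On each part of the partition, its integral is the corresponding Itô integral.*

*Let $\pi^1,\dots,\pi^m$ be piecewise adapted. Let $w_j\ge0$ be countably valued random variables with $\sum_jw_j1_{\{\pi^j_t\ne0\}}\le1$ for all $t$. Then $\pi=\sum_jw_j\pi^j$ satisfies*
$$\ln X_t^\pi\ge\sum_jw_j\ln X_t^{\pi^j},\qquad t<1 .$$

The next lemma is a form of the known bound of additional utility by information [3, 4, 9]. Throughout, an expectation is $-\infty$ if the negative part is not integrable.

**Lemma 2.3.** *Let $T\le t\le1$, and let $Y$ be a Borel function of a random element $\bar Y$. Suppose that the conditional law of $\bar Y$ given $\mathcal F_t$ has a density $f$ with respect to a fixed probability $\nu$, and that $\ln f(\bar Y)$ is integrable. Then every portfolio rule satisfies*
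$$\mathbb E\ln X_T^\pi\le\frac12\,\mathbb E\int_0^T\theta_s^2\,ds+\mathbb E\ln f(\bar Y).$$
*If $\bar Y$ is countably valued and $\mathcal F_t$-measurable, the last term can be taken to be its Shannon entropy $\mathrm H(\bar Y)$.*

Both lemmas are proved in Appendix A.

## 3 Model formulation

The interest rate is zero, and the risky asset satisfies $dS_t=S_t\,dR_t$. The reference model is $\sigma=1$, $\theta=0$. The insider observes the price, knows $Y=R_1$ from the start, and trades until $T\in(0,1]$.

**Assumption 3.1.** The function $h:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, $h(1)=0$, and $h(v)\to\infty$ as $v\to\infty$. The constant $\beta$ lies in $(0,\infty]$.

This assumption is in force for the rest of the paper.

**Definition 3.2.** A *model* $Q$ consists of a filtered space and processes $W,\sigma,\theta$ as in Section 2 whose penalty
$$\mathcal C=\mathcal C(Q)=\mathbb E\int_0^1\Big(h(\sigma_t^2)+\frac\beta2\theta_t^2\Big)dt$$
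is finite. For $\beta=\infty$ we require $\theta=0$ and omit the second term. A portfolio rule is *admissible* if its forward integrals over $[0,t]$, for $t\le T$ and $t<1$, exist in every model.

**Problem 3.3.** With $J(\pi,Q)=\mathbb E\ln X_T^\pi+\mathcal C(Q)$ and $\pi$ admissible, estimate
$$\underline V(T)=\sup_\pi\inf_QJ(\pi,Q)\ \le\ \overline V(T)=\inf_Q\sup_\pi J(\pi,Q).$$

The choice $\beta=1$, with $h=\infty$ away from $1$, gives the entropic penalty of [28]. There the alternative models preserve the law of the signal, while here they may change it. We return to this in Remark 5.5.

The answer will be expressed through the volatilities that cost at most $e^u$:
$$[a(u),b(u)]=\{s\ge0:\ h(s^2)\le e^u\},\qquad\varepsilon(u)=\frac{a(u)}{b(u)},\qquad u\ge0 .$$
We have $a\le1\le b$. The function $b$ is nondecreasing and $\varepsilon$ is nonincreasing. Since $h$ grows at least linearly, $b(u)^2=O(e^u)$. Define
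$$\Phi_1(x)=x,\qquad\Phi_2(x)=x\ln\frac ex,\qquad I_k(L)=\int_0^L\Phi_k(\varepsilon(u))\,du .$$
Both $\Phi_1$ and $\Phi_2$ increase on $[0,1]$ from $0$ to $1$.

**Lemma 3.4.** *For $s\notin[a(u),b(u)]$,*
$$\max\{1,s^2/b(u)^2\}\le e^{-u}h(s^2).\tag{3.1}$$
*With $G$ as in (1.3),*
$$I_1(\infty)=\int_1^\infty\frac{\ln^+G(x)}{x^2}dx,\qquad I_2(\infty)=\int_1^\infty\frac{\ln x\,\ln^+G(x)}{x^2}dx.\tag{3.2}$$

*Proof.* For $s<a(u)$, (3.1) holds by definition. If $b(u)^2<v\le s^2$, convexity gives
$$e^u<h(v)\le\frac{v-1}{s^2-1}h(s^2)\le\frac v{s^2}h(s^2).$$
Letting $v\downarrow b(u)^2$ proves (3.1).

Next, $G(x)<e^u$ implies $\varepsilon(u)\le1/x$, which in turn implies $G(x)\le e^u$. So the set $\{u\ge0:\varepsilon(u)>1/x\}$ has length $\ln^+G(x)$. Integrating this length against $\Phi_k'(1/x)x^{-2}dx$ gives (3.2). ∎

Below, $c$ and $C$ are positive constants that depend at most on $\beta$, unless stated otherwise. We write $[x]=\max\{-1,\min\{x,1\}\}$.

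## 4 A half characterization of the robust value

In this section we bound $\underline V$ from below. For given $b>0$ and $\varepsilon\in(0,1]$, put
$$s_u=\frac{\sigma_{t_u}}b,\qquad Z_u=\frac{e^{u/2}(Y-R_{t_u})}b .$$
Departures of the volatility from $[\varepsilon b,b]$ are measured by
$$q(s)=\max\{1,s^2\}\,1_{\{s\notin[\varepsilon,1]\}},\qquad\mathcal E=\int_0^1q(\sigma_t/b)\,dt .$$
We have $e^u\int_{t_u}^1(\sigma_t/b)^2dt\le1+e^u\mathcal E$. The Itô isometry and the Cauchy–Schwarz inequality therefore give
$$\mathbb E|Z_u|\le(1+e^u\,\mathbb E\mathcal E)^{1/2}\big(1+(2\mathcal C/\beta)^{1/2}\big).\tag{4.1}$$

### 4.1 A portfolio with a pathwise guarantee

**Lemma 4.1.** *Let $p$ be odd, nondecreasing, continuous and piecewise linear. Set*
$$\Psi(z)=\int_0^zp(x)\,dx,\qquad\Lambda(z,s)=zp(z)+s^2\big(p'(z)-p(z)^2\big).$$
*Let $w:[u_0,u_1]\to[0,1]$ be Lipschitz. Let $\hat Y$ be a countably valued Borel function of $Y$, and put $z_u=e^{u/2}(\hat Y-R_{t_u})/b$. Define*
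$$\pi_{t_u}=w(u)\,p(z_u)\,e^{u/2}/b\quad\text{for }u_0<u\le u_1,$$
*and $\pi=0$ at other times. This rule is admissible, and in every model its final wealth $X$ satisfies*
$$\ln X\ge-w(u_1)\Psi(z_{u_1})+\int_{u_0}^{u_1}\Big(w'(u)\Psi(z_u)+\frac{w(u)}2\Lambda(z_u,s_u)\Big)du .$$

*Proof.* By Lemma 2.2 we may treat $\hat Y$ as a constant. In the time variable $u$,
$$dz=\tfrac12z\,du-e^{u/2}b^{-1}dR,\qquad d\langle z\rangle=s^2du .$$
Hence $d\ln X=wp(z)(\frac12z\,du-dz)-\frac12w^2p(z)^2s^2du$. Itô's formula applies to $\Psi$ because $\Psi'$ is Lipschitz, and the values of $p'$ at the corners do not matter. It gives
$$d\big(\ln X+w\Psi(z)\big)=\Big(w'\Psi+\frac w2\big(zp+s^2(p'-wp^2)\big)\Big)du .$$
Now use $w\le1$ and $\Psi\ge0$. ∎

We divide time into the blocks $(t_n,t_{4n}]$, where $n$ is a power of $4$. On block $n$ we take
$$b=b(8n),\qquad\varepsilon=\varepsilon(8n).$$
The block is *active* if $\varepsilon\ge n^{-2}$. By (3.1),
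$$\mathbb E\mathcal E\le e^{-8n}\mathcal C.\tag{4.2}$$

**Proposition 4.2.** *Each active block carries a piecewise adapted rule whose final wealth satisfies, in every model,*
$$\ln X\ge\frac1{24}\int_n^{2n}(\varepsilon+|Z_u|)\,du-\Xi_n,$$
*where $\Xi_n\ge0$ and $\mathbb E\,\Xi_n\le Ce^{-n/2}(1+\mathcal C)$.*

*Proof.* Take $p(z)=\frac14([z/\varepsilon]+[z])$. Then $|p|\le\frac12$ and $\Psi(z)\le|z|/2$. There are three regions.

- If $|z|\le\varepsilon$, then $p'-p^2\ge1/(4\varepsilon)$, so $\Lambda\ge s^2/(4\varepsilon)$.
- If $\varepsilon<|z|\le1$, then $p'=\frac14\ge p^2$ and $|p|\ge\frac14$, so $\Lambda\ge|z|/4$.
- If $|z|>1$, then $\Lambda=|z|/2-s^2/4$.

In all cases,
$$\Lambda(z,s)\ge\tfrac14\max\{\varepsilon,|z|\}-\tfrac14q(s).$$

Let $w=1$ on $[n,2n]$ and $w(u)=e^{-(u-2n)/4}$ on $[2n,4n]$. On the second interval, $w'\Psi(z)+w|z|/8\ge0$. Also $\int_n^{4n}q(s_u)du\le e^{4n}\mathcal E$. Lemma 4.1 gives
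$$\ln X\ge\frac18\int_n^{2n}\max\{\varepsilon,|z_u|\}\,du-e^{-n/2}|z_{4n}|-e^{4n}\mathcal E .$$

Let $\hat Y$ be $Y$ rounded to the grid $\varepsilon be^{-2n}\mathbb Z$. Then $|z_u-Z_u|\le\varepsilon$ for $u\le4n$, so $\varepsilon+|Z_u|\le3\max\{\varepsilon,|z_u|\}$. Take $\Xi_n=e^{-n/2}(1+|Z_{4n}|)+e^{4n}\mathcal E$ and apply (4.1) and (4.2). ∎

### 4.2 Stop-loss bets when the drift is known

In this subsection $\beta=\infty$, so $R$ is a square integrable martingale.

Consider a long and a short position, each with a tight stop-loss. Together they have an expected payoff of twice the cost of one. The insider knows which of them can survive and pays only for that one, so her expected gross return is close to $2$. This return may come from very rare events. The task is to turn it into logarithmic utility.

Fix an active block and an integer $i\in(n,2n]$. Let $A\ge3$ be an absolute integer constant, chosen in Lemma 4.3. Put
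$$\eta=\varepsilon/A,\qquad M_t=e^{i/2}(R_t-R_{t_i})/b\quad(t\ge t_i),$$
so that $M_1=Z_i$. Let $N^\pm$ be the process $\eta\pm M$, stopped when it reaches zero.

The insider bets only when $\eta\le|Z_i|\le A$. In that case define an integer $m\ge1$ by
$$A(m+1)^{-6}<|Z_i|\le Am^{-6}.$$
She holds the position $N=N^{\operatorname{sgn}Z_i}$ from $t_i$ until $t_{i+m+A}$. We have $m\le(A/\eta)^{1/6}\le(An)^{1/3}$. We take $n$ so large that this forces $m+A\le n$, and the bet then ends inside the block.

Define the capped return
$$F=\min\{N_{t_{i+m+A}}/\eta,\ \bar F_m\},\qquad\bar F_m=2Am^{-6}/\eta .$$
Put $F=0$ when there is no bet.

**Lemma 4.3.** *For a suitable absolute constant $A$, every model satisfies*
$$\mathbb EF\ge\tfrac32-2A\eta^{-1}e^{-4n}\mathcal C .$$

*Proof.* Suppose first that $\mathcal E\le e^{-4n}$ almost surely. Then
$$\langle M\rangle_1\ge\varepsilon^2/2,\qquad\langle M\rangle_1-\langle M\rangle_{t_{i+j}}\le r_j^2:=2e^{-j}\quad(0\le j\le n).$$
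A Brownian motion started at $x>0$ avoids zero up to time $v$ with probability at most $x/\sqrt v$. By the Dambis–Dubins–Schwarz theorem, $\mathbb P(N_1^\pm>0)\le2/A$.

Put $\Delta_j^\pm=N_1^\pm-N^\pm_{t_{i+j}}$. The same theorem gives
$$\mathbb E\big[(\Delta_j^\pm)^2\mid\mathcal F_{t_{i+j}}\big]\le\int_0^{r_j^2}\frac{N^\pm_{t_{i+j}}}{\sqrt v}\,dv=2r_jN^\pm_{t_{i+j}} .$$
Also $\mathbb E[|\Delta_j^\pm|\mid\mathcal F_{t_{i+j}}]\le r_j$. Since $N^\pm$ has constant mean $\eta$, it follows that
$$\mathbb E(N_1^\pm)^2\le4\eta,\qquad\mathbb E\big[N_1^\pm|\Delta_j^\pm|\big]\le3r_j\eta.\tag{4.3}$$

The variable $D=(N_1^++N_1^-)/\eta$ has mean $2$. When $|Z_i|\ge\eta$, the position opposite to $Z_i$ has been stopped, and the other ends at $0$ or at $\eta+|Z_i|$. We bound $\mathbb E(D-F)$ on three events.

- On $\{|Z_i|<\eta\}$ we have $N_1^\pm\le2\eta$. The contribution is at most $8/A$.
- On $\{|Z_i|>A\}$ we have $N_1^\pm\le(N_1^\pm)^2/A$. By (4.3), the contribution is at most $8/A$.
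- If the bet has index $m$, then $D=N_1/\eta\le\bar F_m$. Hence
$$D-F\le\frac{(N_1-N_{t_{i+m+A}})^+}\eta\le\frac{(m+1)^6}{A\eta}\sum_\pm N_1^\pm|\Delta^\pm_{m+A}| .$$
By (4.3), the sum of these contributions is at most $6A^{-1}\sum_{m\ge1}(m+1)^6\sqrt2\,e^{-(m+A)/2}$.

For large $A$ the total is at most $\frac12$, so $\mathbb EF\ge\frac32$.

In a general model, replace $\sigma$ by $b$ from the first time that $\int_0^tq(\sigma_r/b)dr$ reaches $e^{-4n}$. The first part applies to the new martingale. By (4.2), its path differs from that of $R$ with probability at most $e^{-4n}\mathcal C$. Since $F$ is a function of the path with values in $[0,2A/\eta]$, the lemma follows. ∎

**Proposition 4.4.** *Let $\beta=\infty$. Each active block with $n$ larger than an absolute constant carries a piecewise adapted rule such that, in every model,*
$$\mathbb E\ln X\ge c\,n\,\Phi_2(\varepsilon)-Ce^{-n/2}(1+\mathcal C).$$

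*Proof.* **The stakes.** For a small absolute constant $c_0>0$, put
$$\mu=c_0\ln\frac1\eta,\quad\kappa=\mu\eta,\quad w_m=(m+A)^{-3},\quad x_m=\frac{\kappa\bar F_m}{w_m},\quad\xi_m=\frac{e^{x_m}-1}{\bar F_m}.$$
Then $x_m\le C\mu m^{-3}$, so $e^{x_m}\le\eta^{-1/4}$ if $c_0$ is small. Using $m^3\le(A/\eta)^{1/2}$ and $m^{-6}\le64|Z_i|/A$, we obtain
$$\xi_m\le\frac{\kappa e^{x_m}}{w_m}\le C\mu\eta^{1/4},\qquad\kappa x_m^2e^{x_m}\le C\mu^3\eta^{3/4}|Z_i| .$$
These constants do not depend on $c_0$. We may therefore fix $c_0$ so that
$$\xi_m\le\frac1{10},\qquad110\,\kappa x_m^2e^{x_m}\le\frac{|Z_i|}{100}.\tag{4.4}$$

**One bet.** Let $\pi^i$ put the fraction $\xi_m$ of wealth into the position $N$ at time $t_i$ and keep it until $t_{i+m+A}$. Its wealth is $1-\xi_m+\xi_mN_t/\eta$. Explicitly, until the position is stopped or closed,
$$\pi_t^i=\frac{\operatorname{sgn}(Z_i)\,\xi_m\,e^{i/2}}{b\,\big((1-\xi_m)\eta+\xi_mN_t\big)} .$$
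This is a piecewise adapted portfolio rule.

Its final wealth $X^i$ is at least $(1-\xi_m)(1+\xi_mF)$. We have $\ln(1-\xi_m)\ge-1.1\,\xi_m$, and concavity gives $\ln(1+\xi_mF)\ge x_mF/\bar F_m$. Therefore
$$w_m\ln X^i\ge\kappa F-1.1\,\kappa\,\frac{e^{x_m}-1}{x_m}.$$
For $x>0$ we have $(e^x-1)/x\le1.1+100x^2e^x$, as one sees by treating $x\le0.1$ and $x>0.1$ separately. By (4.4),
$$w_m\ln X^i\ge\kappa(F-1.21)-|Z_i|/100 .$$
This also holds when there is no bet, with zero on the left. Lemma 4.3 now gives
$$\mathbb E[w_m\ln X^i]\ge\frac\kappa4-\frac{\mathbb E|Z_i|}{100}-2A\mu e^{-4n}\mathcal C.\tag{4.5}$$

**All bets together.** Let $m(i)$ be the index of bet $i$. If this bet is open during $(t_j,t_{j+1}]$, then $m(i)+A\ge j+1-i$. So the total weight of the open bets is always at most
$$\sum_{l\ge1}\max\{l,A+1\}^{-3}\le1 .$$
Let $\pi^0$ be the rule of Proposition 4.2. Lemma 2.2 then applies to
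$$\pi=\frac12\pi^0+\frac12\sum_{i=n+1}^{2n}w_{m(i)}\pi^i .$$

For $t\le t_i$, Jensen's inequality gives $\mathbb E|R_{t_i}-R_t|\le\mathbb E|Y-R_t|$. Hence $\mathbb E|Z_i|\le2\sqrt e\,\mathbb E|Z_u|$ for $u\in[i-1,i]$, and
$$\sum_{i=n+1}^{2n}\frac{\mathbb E|Z_i|}{100}\le\frac1{25}\int_n^{2n}\mathbb E|Z_u|\,du .$$
The gain in Proposition 4.2 covers this loss. Summing (4.5) and using $\mu\le C\ln n$, we get
$$\mathbb E\ln X\ge n\kappa/8-Ce^{-n/2}(1+\mathcal C).$$
Finally, $\kappa\ge(c_0/A)\Phi_2(\varepsilon)$. ∎

### 4.3 Summing the blocks

From now on, put
$$L=\ln\frac1{1-T}\in(0,\infty],\qquad k=\begin{cases}1,&\beta<\infty,\\2,&\beta=\infty.\end{cases}$$

**Theorem 4.5.** *Under Assumption 3.1, $\underline V(T)\ge c\,I_k(L)-C$.*

*Proof.* Consider the active blocks with $n_0\le n\le n_1$, where $4n_1\le L$. On each use Proposition 4.2 if $k=1$ and Proposition 4.4 if $k=2$. The blocks are disjoint, so the logarithms of the wealths add.

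Choose $n_0$, depending only on $\beta$, so that the error terms sum to at most $1+\mathcal C$. The penalty in $J$ absorbs $\mathcal C$. For the inactive blocks, $\sum n\Phi_k(\varepsilon(8n))\le\sum n\Phi_2(n^{-2})\le C$, since $n$ runs over powers of $4$. Thus in every model
$$J\ge c\sum_{n_0\le n\le n_1}n\,\Phi_k(\varepsilon(8n))-C\ge\frac c{24}\int_{8n_0}^{32n_1}\Phi_k(\varepsilon(u))\,du-C .$$
If $L<\infty$, the largest possible $n_1$ satisfies $32n_1>L$. If $L=\infty$, let $n_1\to\infty$. If $L<4n_0$, the rule $\pi=0$ is enough. ∎

## 5 A total characterization of the robust value

We now construct models that match Theorem 4.5. For integers $n\ge0$, put
$$b_n=b(n/2),\qquad\epsilon_0=1,\qquad\epsilon_{n+1}=\max\{\epsilon_n/2,\ \varepsilon((n+1)/2)\}.$$
Then $b_n$ is nondecreasing, $\epsilon_n$ is nonincreasing, and both $\epsilon_nb_n$ and $b_n$ lie in $[a(n/2),b(n/2)]$.

Let $K=\lceil L\rceil$, so that $K=\infty$ when $T=1$. For $n<K$, the models use only the volatilities $\epsilon_nb_n$ and $b_n$ on stage $n$, which is the interval $(t_n,t_{n+1}]$. If $K<\infty$, they use $\sigma=b_K$ and $\theta=0$ after $t_K\ge T$. Hence
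$$\int_0^1h(\sigma_t^2)\,dt\le\sum_{n\ge0}e^{-n/2}\le3.\tag{5.1}$$
For $j=1,2$ we have $\Phi_j(x/2)\le0.85\,\Phi_j(x)$. Thus $\Phi_j(\epsilon_n)\le0.85\,\Phi_j(\epsilon_{n-1})+\Phi_j(\varepsilon(n/2))$, and summation gives
$$\sum_{n<K}\Phi_j(\epsilon_n)\le C\,(1+I_j(L)).\tag{5.2}$$

Both models start with an $\mathcal F_0$-measurable target $y_0$ with $\mathbb Ey_0^2\le1$. For the main theorem we take $y_0=0$.

On each stage we solve a scalar equation with a positive piecewise constant diffusion coefficient and a drift of linear growth. Weak existence is classical. Pathwise uniqueness follows by localization from Nakao's theorem [25], which covers bounded Borel coefficients when the diffusion coefficient is bounded away from zero and locally of bounded variation. So the solutions are strong.

### 5.1 The case with drift uncertainty: a fixed target

On stage $n$, put $z_u=e^{u/2}(R_{t_u}-y_0)/b_n$ and choose
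$$(\sigma_{t_u},\theta_{t_u})=\begin{cases}(\epsilon_nb_n,\ 0),&|z_u|\le\epsilon_n,\\(b_n,\ -e^{u/2}z_u),&|z_u|>\epsilon_n.\end{cases}$$
At an integer $n$, we write $z_n$ for the value computed with $b_n$.

**Proposition 5.1.** *For every finite integer $N\le K$,*
$$\mathbb E\int_0^{t_N}\theta_t^2\,dt+\mathbb Ez_N^2\le C\Big(1+\sum_{n<N}\epsilon_n\Big).$$
*If $K=\infty$ and $\sum_n\epsilon_n<\infty$, then $Y=y_0$ almost surely.*

*Proof.* In the time variable $u$, with a Brownian motion $B$,
$$dz=\tfrac12z\,du+\epsilon_n\,dB\quad(|z|\le\epsilon_n),\qquad dz=-\tfrac12z\,du+dB\quad(|z|>\epsilon_n).$$
Also $\theta^2dt=z^21_{\{|z|>\epsilon_n\}}du$. Define $\Psi_n$ by $\Psi_n(0)=0$ and
$$\Psi_n'(z)=[z/\epsilon_n]+\operatorname{sgn}(z)(|z|-2)^+ .$$
The drift of $\Psi_n(z)$ is as follows.

- For $|z|\le\epsilon_n$, it is $\frac12z^2/\epsilon_n+\frac12\epsilon_n\le\epsilon_n$.
- For $\epsilon_n<|z|\le2$, it is $-|z|/2\le-z^2/8$.
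- For $|z|>2$, it is $\frac12(1+|z|-z^2)\le-z^2/8$.

At a change of stage $|z|$ does not increase, and $\Psi_{n+1}-\Psi_n\le(\epsilon_n-\epsilon_{n+1})/2$. Therefore
$$\mathbb E\Psi_N(z_N)+\frac18\,\mathbb E\int_0^{t_N}\theta_t^2\,dt\le\mathbb E\Psi_0(z_0)+\frac12+\sum_{n<N}\epsilon_n .$$
Since $z^2\le C(1+\Psi_N(z))$ and $\Psi_0(z)\le C(1+z^2)$, the estimate follows.

If $\sum\epsilon_n<\infty$, then $\mathbb E(R_{t_N}-y_0)^2=b_N^2e^{-N}\mathbb Ez_N^2=O(e^{-N/2})$. This proves the last claim. ∎

### 5.2 The case without drift uncertainty: a moving target

A martingale cannot be forced back to its target, so we let the target move on a lattice. Write $\|x\|$ for the distance from $x$ to $\mathbb Z$, and put $\ell_n=b_n\sqrt{t_{n+1}-t_n}$.

On stage $n$, given the target $y_n$, set $\theta=0$ and
$$\sigma_t=\begin{cases}\epsilon_nb_n,&\|(R_t-y_n)/\ell_n\|\le\epsilon_n/4,\\ b_n,&\text{otherwise.}\end{cases}$$
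Let $\zeta_n$ be the integer nearest to $(R_{t_{n+1}}-y_n)/\ell_n$. The next target is $y_{n+1}=y_n+\ell_n\zeta_n$.

**Proposition 5.2.** *For $n<K$,*
$$\mathbb E|\zeta_n|\le38\,\epsilon_n,\qquad\mathrm H(\zeta_n)\le39\,\Phi_2(\epsilon_n).$$
*If $K=\infty$ and $\sum_n\epsilon_n<\infty$, then almost surely only finitely many $\zeta_n$ are nonzero, and $Y=y_0+\sum_n\ell_n\zeta_n$.*

*Proof.* Write $\epsilon=\epsilon_n$ and rescale stage $n$ to unit duration. The process $x=(R-y_n)/\ell_n$ solves $dx=s(x)\,dB$ on $[0,1]$, where $s=\epsilon$ on $\{\|x\|\le\epsilon/4\}$ and $s=1$ elsewhere. Put $m_n=\mathbb E|x_0|$.

Let $\chi$ be the even function of period one with $\chi(0)=0$ and $\chi'(x)=\frac12[4x/\epsilon]-x$ for $|x|\le\frac12$. Its derivative is Lipschitz, and
$$\frac{\|x\|}4-\frac\epsilon{16}\le\chi(x)\le\min\Big\{\frac{\|x\|}2,\frac18\Big\}.$$
Where $s=1$, we have $\frac12s^2\chi''=-\frac12\le-4\chi$. Where $s=\epsilon$, we have $\frac12s^2\chi''\le\epsilon\le-4\chi+\frac32\epsilon$. Hence
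$$\mathbb E\chi(x_1)\le e^{-4}\,\mathbb E\chi(x_0)+\tfrac38\epsilon,\qquad\text{so}\qquad\mathbb E\|x_1\|\le2e^{-4}m_n+2\epsilon .$$
Since $\ell_n/\ell_{n+1}\le\sqrt e$, this gives $m_{n+1}\le m_n/4+4\epsilon_n$. We have $m_0\le2$ and $\epsilon_n\le2\epsilon_{n+1}$. By induction, $m_n\le16\epsilon_n$.

Now apply Itô's formula to $\int_0^x[4v/\epsilon]\,dv$. This function lies between $|x|-\epsilon/8$ and $|x|$, and its drift is at most $2\epsilon$. Thus $\mathbb E|x_1|\le m_n+3\epsilon\le19\epsilon$. The first bound follows from $|\zeta_n|\le2|x_1|$.

For the entropy, compare the law of $\zeta_n$ with the law on $\mathbb Z$ proportional to $r^{|j|}$, where $r=\epsilon/e$. Gibbs' inequality gives
$$\mathrm H(\zeta_n)\le\mathbb E|\zeta_n|\,\ln\frac1r+\ln\frac{1+r}{1-r}\le38\,\Phi_2(\epsilon)+\epsilon .$$

The last claim follows from the Borel–Cantelli lemma and from $|R_{t_{n+1}}-y_{n+1}|\le\ell_n/2\to0$. ∎

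### 5.3 The main theorem

**Theorem 5.3.** *Suppose that Assumption 3.1 holds. Let $0<T\le1$ and $L=\ln\frac1{1-T}$. Put $k=1$ if $\beta<\infty$ and $k=2$ if $\beta=\infty$. Then the values of Problem 3.3 satisfy*
$$c\,I_k(L)-C\ \le\ \underline V(T)\ \le\ \overline V(T)\ \le\ C\,(1+I_k(L)),$$
*where $c,C>0$ depend only on $\beta$.*

*Proof.* The first inequality is Theorem 4.5. For the last, assume $I_k(L)<\infty$ and take $y_0=0$.

Let $\beta<\infty$, and use the model of Section 5.1. If $T=1$, then $Y=0$, and the information term in Lemma 2.3 vanishes. If $T<1$, the conditional law of $Y$ given $\mathcal F_{t_K}$ is $\mathcal N(R_{t_K},b_K^2e^{-K})$. With $\nu=\mathcal N(0,b_K^2e^{-K})$, the information term is $\frac12\mathbb Ez_K^2$. In both cases, Proposition 5.1, (5.1) and (5.2) give $J\le C(1+I_1(L))$ for every rule.

Let $\beta=\infty$, and use the model of Section 5.2. Put $\zeta=(\zeta_n)_{n<K}$. It is countably valued, and
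$$\mathrm H(\zeta)\le\sum_{n<K}\mathrm H(\zeta_n)\le C(1+I_2(L)).$$
If $T=1$, then $\zeta$ determines $Y$, and Lemma 2.3 applies with $\bar Y=\zeta$.

If $T<1$, take $\bar Y=(\zeta,Y)$ and $t=t_K$. Under $\nu$, let the first component have the law of $\zeta$, and let the second have the conditional law $\mathcal N(y_K,b_K^2e^{-K})$. This makes sense because $y_K$ is a function of $\zeta$. Since $|R_{t_K}-y_K|\le\ell_{K-1}/2$, the information term is
$$\mathrm H(\zeta)+\frac{\mathbb E(R_{t_K}-y_K)^2}{2b_K^2e^{-K}}\le\mathrm H(\zeta)+1 .$$
Adding the penalty (5.1) completes the proof. ∎

Together with (3.2), this gives the two tests.

**Corollary 5.4.** *Under Assumption 3.1, the values $\underline V(1)$ and $\overline V(1)$ are both finite or both infinite. They are finite if and only if*
$$\int_1^\infty\frac{\ln^+G(x)}{x^2}\,dx<\infty\quad\text{when }\beta<\infty,\qquad\int_1^\infty\frac{\ln x\,\ln^+G(x)}{x^2}\,dx<\infty\quad\text{when }\beta=\infty .$$

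**Remark 5.5.** For $\beta<\infty$, the test is unchanged if we allow only models in which $Y$ keeps its reference law $\mathcal N(0,1)$. The lower bound still applies. For the upper bound, take $y_0$ standard normal in Section 5.1. Then $Y=y_0$ is $\mathcal F_0$-measurable, so every rule is adapted. The supermartingale argument of Appendix A gives $\mathbb E\ln X_1^\pi\le\frac12\mathbb E\int_0^1\theta_t^2dt$.

**Remark 5.6.** For a fixed band $[a,b]$, the rate in Propositions 4.2 and 5.1 is the counterpart of the anomalous exponent of the Barenblatt equation. The estimate [5, (3.20)] places that exponent between $a^2/(2b^2)$ and $1/2$. We find the order $a/b$. This does not agree with the order $(a/b)^{1/2+o(1)}$ stated in [6, (1.11)]. No result of those papers is used here.

## 6 The general utility case

The first test also has a meaning that does not involve the logarithm.

**Theorem 6.1.** *Suppose that Assumption 3.1 holds and $T=1$.*

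1. *If $I_1(\infty)=\infty$, one admissible rule gives $X_1^\pi=\infty$ almost surely in every model.*
2. *If $I_1(\infty)<\infty$, there is a model with $\theta=0$ in which $Y$ is countably valued and the terminal wealths of all rules are bounded in probability.*
3. *Let $\beta<\infty$, and let $U:(0,\infty)\to\mathbb R$ be increasing and concave with $U(\infty)=\infty$. If $\ln$ is replaced by $U$ in Problem 3.3, each of the two values is finite if and only if $I_1(\infty)<\infty$.*

*Proof.* (1) Use the rule of Proposition 4.2 on every active block. It is piecewise adapted on each $[0,t]$ with $t<1$. In every model, $\sum\Xi_n<\infty$ almost surely. As in Theorem 4.5, the sum of $n\,\varepsilon(8n)$ over the active blocks diverges. Hence $\ln X_{t_{4n}}\to\infty$.

(2) Use the model of Section 5.2 with $y_0=0$. By (5.2), $\sum\epsilon_n<\infty$, so $Y$ is countably valued. On $\{Y=y\}$, the wealth of a rule equals that of the adapted portfolio $\pi(t,y,R)$. The latter wealth is a positive local martingale, so
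$$\mathbb E\big[X_1^\pi1_{\{Y=y\}}\big]\le1.\tag{6.1}$$
For a finite set $E$ of atoms, this gives $\mathbb P(X_1^\pi>x)\le\mathbb P(Y\notin E)+|E|/x$, uniformly in $\pi$.

(3) If $I_1(\infty)=\infty$, apply (1). Otherwise, choose an atom $y$ of mass $p>0$ in the model of (2), which we may realize on Wiener space. Condition on $\{Y=y\}$.

We use Föllmer's theorem [15]: under a law of finite entropy relative to Wiener measure, the coordinate process is a Brownian motion with an adapted drift $\theta$, and $\frac12\mathbb E\int_0^1\theta_t^2dt$ equals that entropy. Here the entropy is $\ln(1/p)$. By (5.1), the conditioned law is a model with $\mathcal C\le3+\beta\ln(1/p)$. In this model, (6.1) and Jensen's inequality give $\mathbb E\,U(X_1^\pi)\le U(1/p)$ for every rule. ∎

## 7 The weak uncertainty case

When the insider has little doubt about the volatility, the leading constant can be identified.

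**Theorem 7.1.** *Suppose that Assumption 3.1 holds, that $h(v)>0$ for $v\ne1$, and that the integral in Corollary 5.4 corresponding to $\beta$ is finite. Let $\underline V_\psi$ and $\overline V_\psi$ be the values for $T=1$ with $h/\psi$ in place of $h$. Then*
$$\lim_{\psi\downarrow0}\frac{\underline V_\psi}{\ln(1/\psi)}=\lim_{\psi\downarrow0}\frac{\overline V_\psi}{\ln(1/\psi)}=\frac12 .$$

*Proof.* In this proof, constants may depend on $h$.

**Upper bound.** Follow the reference model until $1-\psi$. Let $\zeta_*$ be the integer nearest to $R_{1-\psi}/\sqrt\psi$. Since $\mathbb E|\zeta_*|\le2\psi^{-1/2}$, Gibbs' inequality gives $\mathrm H(\zeta_*)\le\frac12\ln(1/\psi)+C$.

On $[1-\psi,1]$, run the model of Section 5.1 if $\beta<\infty$, and that of Section 5.2 if $\beta=\infty$. Build it for $h$, scale time by $\psi$ and space by $\sqrt\psi$, and take $y_0=\zeta_*-R_{1-\psi}/\sqrt\psi$.

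The scaling preserves $\sigma$ and $\int\theta^2dt$, and it multiplies $\int h(\sigma^2)dt$ by $\psi$. So the penalty is bounded uniformly in $\psi$. The signal is a function of $\zeta_*$ in the first case and of $(\zeta_*,\zeta)$ in the second. Lemma 2.3 gives $\overline V_\psi\le\frac12\ln(1/\psi)+C$.

**Lower bound.** Fix $r\in(0,1)$. Use the notation of Section 4 with $b=1+r$ and $\varepsilon=(1-r)/(1+r)$. Put
$$h_r=\min\{1,\ h((1-r)^2),\ h((1+r)^2)\}>0 .$$
The convexity argument for (3.1) gives $\mathbb E\mathcal E\le\psi\mathcal C/h_r$.

Put $B=r^{-1/2}$ and $p(z)=(1-r)B[z/B]$. For $s\in[\varepsilon,1]$, we have $\Lambda\ge(1-r)s^2$ when $|z|\le B$, and $\Lambda\ge(1-r)rB^2=1-r$ when $|z|>B$. For every $s$, we have $\Lambda\ge-B^2s^2$. Hence
$$\Lambda(z,s)\ge(1-r)\varepsilon^2-2B^2q(s).$$

Fix $\delta>0$ and define $u_1$ by $e^{u_1}=\delta h_r/\psi$, so that $u_1>0$ for small $\psi$. Apply Lemma 4.1 on $[0,u_1]$ with $w=1$ and $|\hat Y-Y|\le be^{-u_1/2}$. By (4.1),
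$$\mathbb E\ln X\ge\frac{(1-r)\varepsilon^2}2u_1-B^2\delta\,\mathcal C-B-B(1+\delta\mathcal C)^{1/2}\big(1+(2\mathcal C/\beta)^{1/2}\big).$$
Choose $\delta$ with $B^2\delta+B\sqrt{2\delta/\beta}<1$. The subtracted terms are then at most $\mathcal C+C_r$, where $C_r$ depends neither on the model nor on $\psi$. Thus
$$\liminf_{\psi\downarrow0}\frac{\underline V_\psi}{\ln(1/\psi)}\ge\frac{(1-r)\varepsilon^2}2 .$$
Let $r\downarrow0$. ∎

## 8 Examples and economic analysis

The table gives the order of the value as $L=\ln\frac1{1-T}\to\infty$, read off from Theorem 5.3. In the two middle rows, $h=\infty$ near zero, and the stated behaviour is for $s\to\infty$.

| Penalty | Order of $\varepsilon(u)$ | $\beta<\infty$ | $\beta=\infty$ |
|---|---|---|---|
| Band $0<a\le\sigma\le b$ | $a/b$ | $\frac abL$ | $\frac ab\ln\big(\frac{eb}a\big)L$ |
| $\ln h(s^2)\sim s$ | $1/u$ | $\ln L$ | $(\ln L)^2$ |
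| $\ln h(s^2)\sim s/(\ln s)^\alpha$ | $1/(u\ln^\alpha u)$ | bounded iff $\alpha>1$ | bounded iff $\alpha>2$ |
| $h(v)=O(v^p)$ at $\infty$, or $O(v^{-p})$ at $0$ | $O(e^{-u/(2p)})$ | bounded | bounded |

The last row contains the quadratic penalty $(v-1)^2$ and the entropic penalty $\frac12(v-1-\ln v)$. With these choices, exact terminal information has a finite robust value. Comparing Theorem 7.1 with (1.1) shows that, to leading order, uncertainty of size $\psi$ acts like a gap $T_0-T=\psi$ between the end of trading and the date of the signal. This concerns the worst case only. In the reference model itself, the insider's expected utility remains unbounded.

The third row, with $1<\alpha\le2$, shows that the two kinds of uncertainty interact. Doubt about the drift alone leaves the value infinite, and so does doubt about the volatility alone. Together they make it finite. In this range, a martingale of finite penalty can have a discrete terminal law by Theorem 6.1. By Lemma 2.3 and Corollary 5.4, that law must have infinite entropy.

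The tests extend to the large insider of [21, 28] when her impact is proportional to the variance. Suppose that her position adds $\rho\sigma_t^2\pi_t$ to the mean return, with a constant $0\le\rho<\frac12$, and that she knows the unaffected return $R_1$. With $\lambda=1-2\rho$, her logarithmic wealth is $\lambda^{-1}\ln X^{\lambda\pi}$. Her value is therefore $\lambda^{-1}$ times that of a small insider with penalties $\lambda h$ and $\lambda\beta$. Multiplying $h$ by a constant affects neither test.

## 9 Conclusion

For one continuous asset with zero reference drift and a convex variance penalty, we have found necessary and sufficient conditions for exact knowledge of the terminal return to have a finite robust value. We have also found the order of the value at every horizon. The deciding quantity is the ratio of the lowest to the highest volatility that can be afforded shortly before the information date.

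Three questions remain open: the existence of a saddle point, the best constants in Theorem 5.3, and the test for non-logarithmic utility when the drift is known.

## Appendix A. Proofs of the lemmas of Section 2

*Proof of Lemma 2.2.* Let $\pi$ be adapted and càglàd. By the stochastic Fubini theorem, the approximation in Definition 2.1 equals $\int_0^t\pi_r^\delta\,dR_r$, where
$$\pi_r^\delta=\frac1\delta\int_{(r-\delta)^+}^r\pi_s\,ds .$$
We have $\pi_r^\delta\to\pi_r$ for $r>0$, and $|\pi_r^\delta|\le\sup_{s\le r}|\pi_s|$. Dominated convergence for stochastic integrals gives the Itô integral in the limit.

The approximations are defined path by path. So the same conclusion holds on each part of a countable partition.

For the last claim, the forward integral is linear over random constants. Jensen's inequality gives $(\sum_jw_j\pi_t^j)^2\le\sum_jw_j(\pi_t^j)^2$, and the claim follows.∎

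*Proof of Lemma 2.3.* Work on the product of $(\Omega,\mathcal F_t)$ and the state space of $\bar Y$, with the measure $\tilde{\mathbb P}=\mathbb P\otimes\nu$. Let the second coordinate be known at time zero. Then $W$ is still a Brownian motion, and every portfolio rule is adapted and càglàd. By Lemma 2.2, its forward integral is an Itô integral.

The true joint law is $f\cdot\tilde{\mathbb P}$. It is absolutely continuous with respect to $\tilde{\mathbb P}$, so the forward approximations converge to the same limit under it.

Put $X_s^*=\exp(\int_0^s\theta\,dW+\frac12\int_0^s\theta^2dr)$. Under $\tilde{\mathbb P}$, the ratio $X^\pi/X^*$ is the stochastic exponential of $\int(\sigma\pi-\theta)\,dW$, and hence a positive supermartingale. Its value at $T$ has mean at most one. For $T=1$, this follows from supermartingale convergence and Fatou's lemma. Consequently,
$$\mathbb E\Big[\frac{X_T^\pi}{X_T^*\,f(\bar Y)}\Big]\le1 .$$
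The inequality $\ln x\le x-1$ and the identity $\mathbb E\ln X_T^*=\frac12\mathbb E\int_0^T\theta_s^2ds$ now give the bound.

In the countably valued case, take $\nu$ to be the law of $\bar Y$. Then $f(\bar Y)=1/\nu(\{\bar Y\})$, so $\mathbb E\ln f(\bar Y)=\mathrm H(\bar Y)$. ∎
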